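# All or Nothing: What a Perfect Precision Recall Cover Score Certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often graded by testing whether neighborhoods of real points contain enough generated points, and vice versa. The Precision Recall Cover (PRC) of Cheema and Urner makes this precise at the population level and gives identical distributions a perfect score. In this work, we ask for the converse: what do perfect scores on all balls of mass above a resolution $\beta$ say about the model? We show that the model is then either almost exactly right or entirely wrong. For light-tailed data in $\mathbb{R}^d$, its total variation distance from the data either equals $1$ or is at most $(\tau_d\beta-1)_+/(\tau_d-1)<\beta$, where $\tau_d$ is the strict kissing number. The bound is attained in every dimension. The other alternative occurs as well: for every $d\ge2$ and every $\beta>0$, some distributions with disjoint supports are scored perfectly. We extend the dichotomy to imperfect scores, and for $d\ge3$ we determine exactly which distances are compatible with a given guarantee on the score.

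## 1 INTRODUCTION

Measures of precision and recall assess two qualities of a generative model separately: whether its samples are realistic, and whether they reflect the diversity of the data (Sajjadi et al., 2018; Kynkäänniemi et al., 2019; Naeem et al., 2020). Most are defined through nearest neighbor computations on samples. The Precision Recall Cover (Cheema and Urner, 2023) starts from the true distribution $P$ and the generated distribution $Q$ themselves. It draws a point from one of them, grows a ball of prescribed mass around it, and checks how much mass the other puts in that ball. Since this definition does not pass to infinitesimal balls, one can ask what nearest neighbor evaluation sees at a finite resolution, with no sampling error in the way.

Cheema and Urner note that all PRC scores equal $1$ when $P=Q$. A user who sees good scores needs the opposite implication. If arbitrarily small balls are allowed, it follows at once from the Lebesgue differentiation theorem. A sample, however, only resolves balls above some mass. We therefore ask:

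> Suppose that every PRC score, for every ball mass above $\beta$, is perfect. How far can $Q$ be from $P$?

Three features of PRC separate this from classical questions about measures and balls. Small balls are unavailable. Each distribution is only tested at points of its own support. And each test gives only an inequality.

One might expect that such tests leave room to move mass freely over short distances, so that any total variation distance is possible. This is false. At a resolution of one percent, in any dimension, a perfectly scored model of light-tailed data either agrees with the data on more than 99 percent of its mass or shares no mass with it at all.

### 1.1 Related Work

Failure cases of nearest neighbor scores are well documented. Khayatkhoei and AbdAlmageed (2023) show that precision and recall become asymmetric in high dimension, and Salvy et al. (2026) study the distortion caused by hubs. Räisä et al. (2025) find that PRC and its competitors fail a range of sanity checks. Vashist et al. (2026) give two pentagons on which several other ball based measures are perfect for $k=1$. The anti-learning configurations of Kowalczyk and Chapelle (2005), in which points are closer to the opposite class than to their own, are similar in spirit and use a dimension that grows with the number of points. Our examples have densities in dimensions two and three, and they pass the strictest form of the test at all scales above any prescribed one. On the positive side, Sykes et al. (2024) prove consistency of a nearest neighbor estimate of the precision recall curve as the ball mass $k/n$ tends to zero.

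A second line of work asks whether measures are determined by their values on balls (Preiss and Tišer, 1991; van Delft, 2026). The ball divergence of Pan et al. (2018) turns this into a two-sample test. These results use equalities on balls of all sizes. We are not aware of earlier identification results at a fixed positive mass for the inequalities that PRC provides.

Our upper bounds use two known ideas. The first is Helgason's support theorem for spheres and its proof by differentiating in the center (Helgason, 1999, Chapter I), which we adapt to measurable sets of centers. The second is that a point can be a near neighbor of only boundedly many others (Stone, 1977), with a bound given by the kissing number (Zeger and Gersho, 1994). We prove the versions that we need.

### 1.2 Overview and Summary of Contributions

In Section 2 we combine the PRC tests above resolution $\beta$ into one score and show that it is the limit of a $(k,k')$-nearest neighbor statistic. Section 3 contains the main results. We prove the dichotomy for total variation (Theorem 3), locate the region in which overlapping distributions can differ unnoticed (Theorem 4), and decide in which dimensions disjoint supports can be scored perfectly (Theorem 5). We then show that the dichotomy is sharp (Theorem 6). Section 4 describes the extremal distributions. The proofs are in the appendix.

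## 2 PRECISION RECALL COVER ABOVE A RESOLUTION

We first recall the measure and define the score that we study. We then give its empirical counterpart.

### 2.1 Setup and Definitions

Throughout, $P$ and $Q$ are distributions on $\mathbb{R}^d$ with densities $p$ and $q$. Our upper bounds need no continuity, and all our examples have continuous densities. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and we call $P$ *light-tailed* if all its moments are finite.

Balls $B(x,r)$ are closed and Euclidean. For $\gamma\in(0,1)$, let $B_P(x,\gamma)$ be the smallest ball around $x$ with $P$-mass $\gamma$. Its radius $r_P(x,\gamma)$ is 1-Lipschitz in $x$. For $\alpha\le\gamma$, the precision and recall cover of Cheema and Urner (2023) are

$$\mathrm{PC}_{\alpha,\gamma}=\mathbb{P}_{y\sim Q}[P(B_Q(y,\gamma))\ge\alpha],\qquad \mathrm{RC}_{\alpha,\gamma}=\mathbb{P}_{x\sim P}[Q(B_P(x,\gamma))\ge\alpha].$$

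The strictest test at mass $\gamma$ has $\alpha=\gamma$. We count a point as covered if it passes this test at every mass above the resolution.

**Definition 1** (PRC above resolution $\beta$). *For $\beta\in(0,1)$, let*

$$E_P=\{x\in\mathbb{R}^d:\ Q(B_P(x,\gamma))\ge\gamma\ \text{ for all }\gamma\in(\beta,1)\},$$

*and define $E_Q$ by exchanging $P$ and $Q$. We set*

$$\mathrm{PC}_{>\beta}=Q(E_Q),\qquad \mathrm{RC}_{>\beta}=P(E_P),\qquad S_\beta(P,Q)=\mathrm{PC}_{>\beta}+\mathrm{RC}_{>\beta}-1.$$

*The pair $(P,Q)$ is* $\beta$-perfect *if $S_\beta(P,Q)=1$.*

The *strict kissing number* $\tau_d$ is the largest number of unit vectors in $\mathbb{R}^d$ with all pairwise angles greater than $60^\circ$. We have $\tau_1=2$, $\tau_2=5$ and $\tau_3=12$, and $\tau_d$ grows exponentially with $d$ (see Conway and Sloane, 1999).

### 2.2 Population Level Properties

The following facts restate coverage as a comparison of masses. They also confirm that $\beta$-perfect pairs are the ones our question is about.

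**Observation 1.** *Let $\beta\in(0,1)$.*

1. *The set $E_P$ is closed. A point $x$ lies in $E_P$ if and only if $Q(B)\ge P(B)$ for every ball $B$ centered at $x$ with $P(B)>\beta$. The same holds with $P$ and $Q$ exchanged.*
2. *A point $x$ lies in $E_P\cap E_Q$ if and only if $P(B)=Q(B)$ for every ball $B$ centered at $x$ with $\max\{P(B),Q(B)\}>\beta$.*
3. *The following are equivalent: (i) the pair is $\beta$-perfect; (ii) $\mathrm{supp}(P)\subseteq E_P$ and $\mathrm{supp}(Q)\subseteq E_Q$; (iii) $\mathrm{PC}_{\alpha,\gamma}=\mathrm{RC}_{\alpha,\gamma}=1$ for all $\gamma\in(\beta,1)$ and all $\alpha\le\gamma$.*

### 2.3 Empirical Scores

On samples, the requirement $\alpha=\gamma$ has to be relaxed by the size of the sampling fluctuations.

**Definition 2** (Empirical scores). *Let $\hat P$ and $\hat Q$ be independent i.i.d. samples of size $n$, and let $\ell_n=\lceil4\sqrt{n\ln n}\rceil$. A point of $\hat P$* passes *if, for every integer $k'\in[\beta n+\ell_n,n]$, the smallest ball around it with $k'$ points of $\hat P$ contains at least $k=k'-\ell_n$ points of $\hat Q$. Let $\widehat{\mathrm{RC}}_{>\beta}$ be the fraction of $\hat P$ that passes, and define $\widehat{\mathrm{PC}}_{>\beta}$ symmetrically.*

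**Theorem 2.** *As $n\to\infty$, the empirical scores converge almost surely to $\mathrm{PC}_{>\beta}$ and $\mathrm{RC}_{>\beta}$. If the pair is $\beta$-perfect and $n\ge4$, both equal $1$ with probability at least $1-8/n^2$, regardless of the dimension.*

## 3 ANALYSIS

We now determine what the score certifies. For $0<\beta<s\le1$, let

$$\kappa_d(\beta,s)=\frac{(\tau_d\,\beta-s)_+}{\tau_d-1}.$$

Note that $\kappa_d(\beta,s)<\beta$ in every dimension.

### 3.1 All or Nothing

**Theorem 3.** *Let $P$ be light-tailed and let $0<\beta<s\le1$. If $S_\beta(P,Q)\ge s$, then*

$$\mathrm{TV}(P,Q)\le\kappa_d(\beta,s)\qquad\text{or}\qquad\mathrm{TV}(P,Q)\ge s.$$

*In particular, a $\beta$-perfect pair is either mutually singular or satisfies $\mathrm{TV}(P,Q)\le(\tau_d\beta-1)_+/(\tau_d-1)$.*

The tests involve only large balls, yet the conclusion controls all measurable sets, with no smoothness assumption. A better score widens the excluded range from both sides. For example, if precision and recall above resolution $0.01$ are both at least $0.95$, then the distance is below $0.01$ or at least $0.9$.

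### 3.2 Where the Distributions Can Differ

The first alternative has a local explanation. Let $N(x)$ be the *largest* ball around $x$ with $P$-mass $\beta$, and define the *core* of $P$ by

$$K_\beta(P)=\bigcap_{x\in\mathrm{supp}(P)}N(x).$$

The core consists of the most extreme hubs: points that are among the nearest $\beta$-fraction of neighbors of every real point.

**Theorem 4.** *Let $P$ be light-tailed and let $\beta\in(0,1)$.*

1. *For Lebesgue almost every $x\in E_P\cap E_Q$, the distributions $P$ and $Q$ coincide outside $N(x)$.*
2. *If $\mathrm{supp}(P)=\mathrm{supp}(Q)$, then the pair is $\beta$-perfect if and only if $P$ and $Q$ coincide outside $K_\beta(P)$.*

Thus a model with the correct support can rearrange the mass in the core at will, and PRC detects every other change.

If $P$ has full support, a point $z$ lies in the core exactly when every half-space with $z$ on its boundary has mass at most $\beta$. This is because balls through $z$ increase to such half-spaces as their centers recede. For a standard Gaussian, the core is therefore empty when $\beta<1/2$, and otherwise it is the centered ball of radius $\Phi^{-1}(\beta)$, where $\Phi$ is the standard normal distribution function.

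### 3.3 Disjoint Supports

For a fixed pair with disjoint supports, sufficiently small balls reveal the disjointness. We show that, except on the line, no resolution is small enough for all pairs.

**Theorem 5.** *Let $\beta\in(0,1)$.*

1. *For every $d\ge3$, there is a $\beta$-perfect pair with disjoint compact supports.*
2. *For $d=2$, there is a $\beta$-perfect pair whose supports are at positive distance from each other.*
3. *For $d=1$, every $\beta$-perfect pair satisfies $\mathrm{TV}(P,Q)\le(2\beta-1)_+$, with no assumption on the tails.*

### 3.4 Sharpness

**Theorem 6.** *Let $0<\beta<s\le1$. For $d\ge3$,*

$$\{\mathrm{TV}(P,Q):\ P\text{ light-tailed},\ S_\beta(P,Q)\ge s\}=[0,\kappa_d(\beta,s)]\cup[s,1],$$

*and every value is attained by a compactly supported pair. The values in $[0,\kappa_d(\beta,s)]$ are attained in this way for $d=1$ and $d=2$ as well. Moreover, the tail assumption cannot be removed from Theorem 3.*

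Taking $s=1$ in Theorems 3 and 6 and combining them with Theorem 5 settles when a perfect score forces equality.

**Corollary 7.** *Every $\beta$-perfect pair on $\mathbb{R}^d$ has $P=Q$ if and only if $d=1$ and $\beta\le1/2$. Among pairs that are not mutually singular and have $P$ light-tailed, every $\beta$-perfect pair has $P=Q$ if and only if $\beta\le1/\tau_d$.*

For overlapping distributions, the critical resolution is thus $1/5$ in the plane and $1/12$ in space.

## 4 EXAMPLES

We describe the three families behind Theorems 5 and 6. Their properties are verified in the appendix.

**A hub among clusters.** Take unit vectors $u_1,\dots,u_{\tau_d}$ and $\varepsilon\in(0,1/4)$ with $|u_i-u_j|>1+2\varepsilon$ for $i\ne j$. Let $e$ be any unit vector, and let $\nu_w$ denote a distribution with a continuous density supported in $B(w,\varepsilon/4)$. For $0<v\le\kappa_d(\beta,s)$, put

$$P=v\,\nu_{\varepsilon e}+\frac{s-v}{\tau_d}\sum_i\nu_{u_i}+(1-s)\,\nu_{10e},$$

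and obtain $Q$ by replacing $\nu_{\varepsilon e}$ with $\nu_{-\varepsilon e}$. A ball grown from a cluster $\nu_{u_i}$ contains both central components before its mass exceeds $\beta$, so it cannot tell them apart.

**Four rods ($d\ge3$).** Let $h=\beta/5$, and let $J$ exchange the first two coordinates of $\mathbb{R}^{d-1}$. Take three independent random variables:

- a vector $W\in\mathbb{R}^{d-1}$ with a continuous density supported in $B(he_1,h/10)$;
- a uniform sign $\sigma$;
- a real number $T$ with density $\Lambda(t)=(1-|t|)_+$.

Let $P$ be the law of $(\sigma W,T)$ and $Q$ the law of $(\sigma JW,T)$. These are four parallel rods through the corners of a square, with $P$ on one diagonal and $Q$ on the other. Seen from a real rod, the real rods are at squared distances about $0$ and $4h^2$, and both generated rods are at about $2h^2$. The mass that a large ball captures from a rod is concave in the squared distance, so the generated rods contribute more.

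**Two tripods ($d=2$).** For $L>2$, let $\mu$ be the distribution on $[1,\infty)$ given by

$$\mu(dt)=\eta\,\min\{1,t-1\}\,w(t)\,\frac{dt}{t},\qquad w(t)=\min\{1,L/t\}.$$

The normalizing constant satisfies $\eta\le1/\ln(L/2)$. Let $\Theta$ have a continuous density supported in $[-\pi/24,\pi/24]$, and let $j$ be uniform on $\{0,1,2\}$. Let $X$ have radius drawn from $\mu$ and polar angle $\Theta+2\pi j/3$, with all three choices independent. Take $P$ to be the law of $X$ and $Q$ the law of $-X$.

The supports avoid the open unit disc and lie in six alternating sectors separated by gaps of $45^\circ$. We show that this pair is $\beta$-perfect whenever $\beta\ge12\eta$.

## 5 CONCLUDING REMARKS

We have determined what PRC certifies at a finite resolution. For light-tailed data, coverage in both directions on any set of positive volume confines the whole discrepancy to a ball of mass $\beta$. A substantially wrong model can therefore score well only if almost no point is covered in both directions, and a high score then forces it to have little overlap with the data. Such models exist at every resolution.

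Our results have three limitations. First, the upper bounds concern the strictest tests, $\alpha=\gamma$, and we do not claim them for a fixed ratio such as $\alpha/\gamma=1/3$. The examples pass those weaker tests as well. Second, we prove no uniform rate in Theorem 2, so we do not obtain a finite sample confidence bound for total variation. Third, the tripods have heavy tails, and we leave open whether light-tailed singular pairs exist in the plane at every resolution.

## A Proofs of Results

### A.1 Preliminaries

We write $E=E_P\cap E_Q$ and $f=p-q$, and we let $D$ be the support of the measure $|f|\,dz$. The radius of $N(x)$ is

$$\rho(x)=\max\{r:P(B(x,r))\le\beta\}=\inf_{\gamma>\beta}r_P(x,\gamma),$$

which is 1-Lipschitz in $x$.

The first lemma is our version of Helgason's theorem.

**Lemma 8.** *Suppose that $\int|z|^j|f(z)|\,dz<\infty$ for all $j\ge0$. Let $R\ge0$, and let $G$ be a measurable set such that $\int_{B(x,r)}f=0$ for all $x\in G$ and $r>R$. Then $D\subseteq B(x,R)$ for almost every $x\in G$.*

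*Proof.* Let $G'$ be the set of points of $G$ at which $G$ has Lebesgue density one, so that $G\setminus G'$ is null. If a $C^1$ function vanishes on $G'$, then so does its gradient. Otherwise its zero set would be a hypersurface near some point of $G'$, contradicting density one.

Let $I=(R^2,\infty)$. Call a polynomial $g$ *good* if, for every $x\in G'$, the image of the finite signed measure $gf\,dz$ under $z\mapsto|z-x|^2$ vanishes on $I$. The constant $1$ is good by hypothesis.

Suppose that $g$ is good and $\psi\in C_c^\infty(I)$. The $C^1$ function $x\mapsto\int g(z)\psi(|z-x|^2)f(z)\,dz$ vanishes on $G'$. Differentiating in $x_i$ gives

$$\int(x_i-z_i)\,g(z)\,\psi'(|z-x|^2)f(z)\,dz=0\qquad(x\in G').$$

The term with $x_i$ vanishes because $g$ is good. Hence the image of $z_igf\,dz$ has distributional derivative zero on $I$, and is a constant multiple of Lebesgue measure there. It is finite and $I$ is unbounded, so the constant is zero. Thus $z_ig$ is good, and by induction and linearity all polynomials are good.

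For $x\in G'$ and $\psi\in C_c^\infty(I)$, the compactly supported integrable function $\psi(|z-x|^2)f(z)$ is therefore orthogonal to all polynomials. By the Weierstrass theorem it vanishes almost everywhere. Hence $f=0$ almost everywhere outside $B(x,R)$. □

The second lemma is a Stone-type bound in which the mass shared by all the balls is counted only once.

**Lemma 9.** *Suppose that $D\neq\emptyset$, and let $G$ be a nonempty measurable set such that $D\subseteq N(x)$ for all $x\in G$. Then $P(G\setminus D)\le\tau_d\,(\beta-P(D))$.*

*Proof.* Fix $z\in D$ and $\varepsilon>0$, and let $G_1=G\setminus D$. As long as $P(G_i)>0$, choose a nonempty compact set $C_i\subseteq G_i$ with $P(G_i\setminus C_i)<\varepsilon$. Let $x_i$ be a point of $C_i$ farthest from $z$, and put $G_{i+1}=C_i\setminus N(x_i)$.

For $i<j$ we have $x_j\in C_i\setminus N(x_i)$, and so

$$0<|x_j-z|\le|x_i-z|\le\rho(x_i)<|x_i-x_j|.$$

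By the law of cosines, the angle $\theta$ between $x_i-z$ and $x_j-z$ satisfies $\cos\theta<|x_j-z|/(2|x_i-z|)\le1/2$. Hence at most $\tau_d$ points are chosen before the remaining set has mass zero. Each step removes mass at most $\varepsilon+P(N(x_i)\setminus D)=\varepsilon+\beta-P(D)$. Letting $\varepsilon\to0$ proves the claim. □

We also use the following inequality.

**Lemma 10** (Massart, 1990). *The empirical distribution function $F_m$ of $m$ i.i.d. real variables with distribution function $F$ satisfies $\mathbb{P}[\sup_t|F_m(t)-F(t)|>\varepsilon]\le2e^{-2m\varepsilon^2}$.*

### A.2 Proofs

*Proof of Observation 1.* The inequality $Q(B_P(x,\gamma))\ge\gamma$ is equivalent to $r_Q(x,\gamma)\le r_P(x,\gamma)$. It therefore defines a closed set of points $x$, and $E_P$ is the intersection of these sets.

Let $x\in E_P$ and let $B$ be centered at $x$ with $P(B)>\beta$. For every $\gamma\in(\beta,P(B))$, the ball $B$ contains $B_P(x,\gamma)$, so $Q(B)\ge\gamma$. Thus $Q(B)\ge P(B)$. The converse follows by taking $B=B_P(x,\gamma)$. This proves item 1.

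For item 2, let $x\in E$. If $P(B)>\beta$, then $Q(B)\ge P(B)>\beta$, which in turn gives $P(B)\ge Q(B)$. The case $Q(B)>\beta$ is symmetric, and the converse follows from item 1.

Item 3 holds because a closed set has full measure exactly when it contains the support. □

#### A.2.1 Proof of Theorem 2

Let $P_n$ and $Q_n$ be the empirical distributions, and let $\varepsilon=2\sqrt{\ln n/n}$, so that $\ell_n\ge2n\varepsilon$. Let $\Omega_n$ be the event that $|P_n(B)-P(B)|\le\varepsilon$ and $|Q_n(B)-Q(B)|\le\varepsilon$ for all balls centered at any of the $2n$ sample points.

Condition on one center and apply Lemma 10 to the distances from it to the other points of each sample. Leaving out the center changes an empirical mass by at most $1/n$. For $n\ge4$ we have $1/n\le\varepsilon/4$ and $2(n-1)(3\varepsilon/4)^2\ge3\ln n$. A union bound over $4n$ events gives $\mathbb{P}[\Omega_n^c]\le8/n^2$.

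Assume that $\Omega_n$ holds, and let $x\in\hat P\cap E_P$. Any ball $B$ tested at $x$ has $P(B)\ge k'/n-\varepsilon>\beta$. Hence

$$Q_n(B)\ge Q(B)-\varepsilon\ge P(B)-\varepsilon\ge(k'-\ell_n)/n,$$

and $x$ passes. Together with the symmetric statement for $\hat Q$, this proves the claim about $\beta$-perfect pairs.

For the other direction, let $E_P^\delta$ be the set of points $x$ such that $Q(B)\ge P(B)-\delta$ for all balls around $x$ with $P(B)>\beta+\delta$. These sets are closed and decrease to $E_P$ as $\delta\downarrow0$. Put $\delta_n=\ell_n/n+2\varepsilon$.

Suppose that $x\in\hat P$ passes, and let $B$ be a ball around $x$ with $P(B)>\beta+\delta_n$. Then $k'=nP_n(B)$ is among the tested values, and $B$ contains the tested ball. Thus

$$Q(B)\ge Q_n(B)-\varepsilon\ge P_n(B)-\ell_n/n-\varepsilon\ge P(B)-\delta_n,$$

so $x\in E_P^{\delta_n}$.

Fix $\delta>0$. Since $\delta_n\to0$, the Borel–Cantelli lemma shows that almost surely $P_n(E_P)\le\widehat{\mathrm{RC}}_{>\beta}\le P_n(E_P^\delta)$ for all large $n$. Apply the strong law of large numbers and let $\delta\downarrow0$ along a sequence. The argument for precision is symmetric. □

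#### A.2.2 Proof of Theorem 4

*Item 1.* We may assume that $E\ne\emptyset$. By Observation 1,

$$P(B(x,r))=Q(B(x,r))\qquad\text{for all }x\in E\text{ and }r>\rho(x).$$

So the distance to a fixed point of $E$ has the same tail under both distributions, and $Q$ is light-tailed too. Therefore $|f|$ has finite moments of all orders. This is the only use of the tail assumption.

Apply Lemma 8 to $G=\{x\in E:\rho(x)\le R\}$ for each rational $R\ge0$. Outside a single null set, every $x\in E$ satisfies $D\subseteq B(x,R)$ for all rational $R\ge\rho(x)$. Hence $D\subseteq N(x)$.

*Item 2.* If the pair is $\beta$-perfect, the common support lies in $E$. By item 1, the closed set $\{x:D\subseteq N(x)\}$ has $P$-mass one. It therefore contains $\mathrm{supp}(P)$, which means that $D\subseteq K_\beta(P)$.

Conversely, suppose that $D\subseteq K_\beta(P)$, and let $B$ be centered at a point $x$ of the common support. If $B\supseteq N(x)$, then $B\supseteq D$ and so $P(B)=Q(B)$. In particular $Q(N(x))=\beta$. If $B\subseteq N(x)$, both masses are therefore at most $\beta$. By Observation 1, $x\in E$. □

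#### A.2.3 Proof of Theorem 3

First suppose that $E$ is Lebesgue null. Then $Q(E_Q)\le1-Q(E_P)$, and

$$s\le P(E_P)+Q(E_Q)-1\le P(E_P)-Q(E_P)\le\mathrm{TV}(P,Q).$$

Now suppose that $E$ has positive Lebesgue measure. We may assume $P\ne Q$, so that $D\ne\emptyset$. By Theorem 4, the set $G=\{x\in E:D\subseteq N(x)\}$ has full measure in $E$. Lemma 9 gives

$$P(E\setminus D)\le\tau_d(\beta-P(D)).\tag{1}$$

Since $P$ and $Q$ coincide on $D^c$,

$$P(D^c\setminus E)\le P(D^c\setminus E_P)+Q(D^c\setminus E_Q)\le2-\mathrm{RC}_{>\beta}-\mathrm{PC}_{>\beta}\le1-s.$$

Thus $P(E\setminus D)\ge s-P(D)$. Together with (1), this yields $(\tau_d-1)P(D)\le\tau_d\beta-s$. Finally, $\mathrm{TV}(P,Q)=\int_D(p-q)_+\le P(D)$. □

#### A.2.4 Proof of Theorem 5

**Item 1: the rods.** The supports are compact and disjoint. The isometry $(x',t)\mapsto(Jx',t)$ exchanges $P$ and $Q$, so it suffices to show that $\mathrm{supp}(P)\subseteq E_P$.

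We first claim that, for $|t|\le1$, the function $F_t(\xi)=\mathbb{P}[(T-t)^2\le\xi]$ is concave on $[0,\infty)$. By symmetry, take $t\ge0$. We have

$$F_t'(r^2)=\frac{\Lambda(t+r)+\Lambda(t-r)}{2r},$$

which is continuous for $r>0$. There are three ranges.

- For $r\le1-t$, the numerator is the restriction of an even concave function on $[-(1-t),1-t]$. It is thus nonincreasing, and so is the ratio.
- For $1-t\le r\le1+t$, the numerator equals $\Lambda(t-r)$. This function of $r$ is concave and nonnegative on $[0,1+t]$, so its ratio to $r$ is nonincreasing.
- For $r\ge1+t$, the numerator is zero.

This proves the claim.

Now let $x=(x',t)\in\mathrm{supp}(P)$, and let $B=B(x,r)$ have $P(B)>\beta$. As $\Lambda\le1$, we have $P(B)\le2r$. Hence $r>2.5h>|x'|+|W|$. Put

$$a=r^2-|x'|^2-|W|^2,\qquad b=2|\langle x',W\rangle|,\qquad b'=2|\langle x',JW\rangle|.$$

Then $a-b\ge r^2-(|x'|+|W|)^2>0$. The point $x'$ is within $h/10$ of $\pm he_1$, and $W$ is within $h/10$ of $he_1$. It follows that $b'\le0.42h^2<1.58h^2\le b$. Averaging over $\sigma$ and $T$ and using concavity, we obtain

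$$P(B)=\mathbb{E}\,\frac{F_t(a+b)+F_t(a-b)}2\le\mathbb{E}\,\frac{F_t(a+b')+F_t(a-b')}2=Q(B).$$

**Item 2: the tripods.** Choose $L$ so large that $12\eta\le\beta$. The map $z\mapsto-z$ exchanges $P$ and $Q$, and rotation by $2\pi/3$ preserves both. It therefore suffices to prove $P(B)\le Q(B)$ for $B=B(x,r)$ with $x\ne0$, $|\arg x|\le\pi/24$ and $P(B)>12\eta$.

Put $c=r^2-|x|^2$. For a unit vector $e$ and $t>0$, we have $te\in B$ if and only if $t-c/t\le2\langle x,e\rangle$. Define

$$M(u)=\mu\{t:t-c/t\le2u\},\qquad\varphi(u)=M(u)-M(-u).$$

For $u\ge0$ we have $\varphi(u)=\mu\{t:|t-c/t|\le2u\}$.

Condition on $\Theta$ and let $a=\Theta-\arg x$, so that $|a|\le\pi/12$. The inner products of $x$ with the three possible directions of $X$ are $u_0$, $-u_1$ and $-u_2$, where

$$u_0=|x|\cos a,\qquad u_1=|x|\cos(\pi/3-a),\qquad u_2=|x|\cos(\pi/3+a).$$

These satisfy $u_0=u_1+u_2$ and $u_0\ge|x|/2$. Since $\cos(5\pi/12)>1/4$, also $u_1,u_2\ge u_0/4$. The directions of $-X$ give the opposite inner products, so

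$$3(P(B)-Q(B))=\mathbb{E}\,\Delta,\qquad\Delta=\varphi(u_0)-\varphi(u_1)-\varphi(u_2).\tag{2}$$

We next show that $\varphi(u)-\varphi(u/4)\le5\eta$ for all $u>0$. As $\mu(dt)\le\eta\,dt/t$, it suffices to bound the $dt/t$-measure of the set $\{t:u/2<|t-c/t|\le2u\}$ by $5$. For $c=0$ this measure is $\ln4$. For $c\neq0$, substitute $t=\sqrt{|c|}\,e^y$. Then $|t-c/t|=2\sqrt{|c|}\,g(|y|)$, with $g=\sinh$ if $c>0$ and $g=\cosh$ if $c<0$. Both functions increase on $[0,\infty)$ and satisfy $g(y+\ln8)\ge4g(y)$ there. So $|y|$ ranges over an interval of length at most $\ln8$, and the measure is at most $2\ln8<5$.

Consequently $\varphi(u_i)\ge\varphi(u_0)-5\eta$ for $i=1,2$, and

$$\Delta\le10\eta-\varphi(u_0).\tag{3}$$

*Case $c\le0$.* Here $M$ vanishes at negative arguments, so $\mathbb{E}\,\varphi(u_0)=3P(B)>10\eta$. By (2) and (3), $P(B)\le Q(B)$.

*Case $c>0$.* We show that $\Delta\le0$ for every value of $\Theta$. For $u\ge0$ we have $\varphi(u)=\mu[t_-,t_+]$, where $t_\pm(u)=\sqrt{u^2+c}\pm u$ and $t_+t_-=c$.

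Suppose first that $t_-(u_0)<2$. As $t_+(u_0)^2\ge4u_0^2+c\ge r^2$, we have $\varphi(u_0)\ge\mu\{2\le t\le r\}$. Moreover $B\subseteq B(0,2r)$, because $|x|<r$. Hence

$$12\eta<P(B)\le\mu[1,2]+\mu\{2\le t\le r\}+\mu[r,2r]\le\varphi(u_0)+2\eta,$$

and (3) gives $\Delta\le0$.

Suppose instead that $t_-(u_0)\ge2$. For $0\le u\le u_0$, the factor $\min\{1,t-1\}$ equals $1$ on $[t_-,t_+]$. Thus

$$\varphi'(u)=\eta\,\frac{w(t_+)+w(t_-)}{\sqrt{u^2+c}}.$$

Where $t_-\ge L$, this equals the constant $2\eta L/c$. Where $t_-\le L$, it equals $\eta(w(t_+)+1)/\sqrt{u^2+c}$, which decreases in $u$. As $\varphi'$ is continuous, $\varphi$ is concave on $[0,u_0]$. Since $\varphi(0)=0$ and $u_0=u_1+u_2$, we conclude that $\Delta\le0$.

**Item 3: the line.** Let $A=\mathrm{supp}(P)$, $A'=\mathrm{supp}(Q)$ and $F(t)=\int_{-\infty}^tf$. Then $F$ tends to $0$ at $\pm\infty$. By Observation 1,

$$\begin{aligned}F(x+r)&\le F(x-r)&&\text{if }x\in A\text{ and }P[x-r,x+r]>\beta,\\ F(y+r)&\ge F(y-r)&&\text{if }y\in A'\text{ and }Q[y-r,y+r]>\beta.\end{aligned}\tag{4}$$

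We first show that $F\le0$ near $\pm\infty$. If there are no $x\in A$ and $y\in A'$ with $x<y$, then $F\le0$ everywhere. Otherwise take such points and put $h=2(y-x)$. For all large $t$, (4) gives

$$F(t)\le F(2x-t)\le F(t+h).$$

Iterating shows that $F(t)\le\lim_{j\to\infty}F(t+jh)=0$ for all large $t$. Then also $F(2x-t)\le F(t+h)\le0$.

Exchanging $P$ and $Q$ shows that $F\ge0$ near $\pm\infty$. So $f$ has compact support. The proof of Theorem 3 needs only the moments of $|f|$, and therefore applies. As $\tau_1=2$, it gives $\mathrm{TV}(P,Q)\le(2\beta-1)_+$ or $\mathrm{TV}(P,Q)=1$.

Suppose that $\mathrm{TV}(P,Q)=1$. Then $|f|=p+q$ almost everywhere, so $A\cup A'=D$ is compact. Let $[a,b]$ be its convex hull and $c$ the midpoint. Note that $F$ does not vanish identically on any left neighborhood of $b$.

If $A$ contains a point $x<c$, then (4) gives $F(t)\le F(2x-t)=0$ for all $t$ close to $b$. If $A'$ contains a point below $c$, it gives $F(t)\ge0$ for all $t$ close to $b$. So only one of the supports meets $(-\infty,c)$. By reflection, only one meets $(c,\infty)$.

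Neither support is a single point. After exchanging names if necessary, we thus have $A\subseteq(-\infty,c]$ and $A'\subseteq[c,\infty)$. Then $F\ge0$ everywhere, while $F\le0$ close to $b$ because $A$ contains a point below $c$. So $F$ vanishes near $b$, a contradiction. □

#### A.2.5 Proof of Theorem 6

Theorem 3 gives one inclusion, and $P=Q$ attains the distance $0$.

**Distances $v\in(0,\kappa_d(\beta,s)]$.** Take the hub example in any dimension. Its two central components have disjoint supports, so $\mathrm{TV}(P,Q)=v$ and $D\subseteq B(0,5\varepsilon/4)$. We consider the three types of center $x$.

- Let $x\in\mathrm{supp}(\nu_{u_i})$. A ball around $x$ that does not contain $D$ has radius less than $1+3\varepsilon/2$. It misses the other clusters and the far component. Its mass under either distribution is thus at most $v+(s-v)/\tau_d$, which is at most $\beta$ by the choice of $v$.
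- Let $x\in D$. A ball around $x$ that does not contain $D$ has radius less than $5\varepsilon/2<1-3\varepsilon/2$. It meets only the central components, and has mass at most $v\le\beta$ under either distribution.
- Let $x\in\mathrm{supp}(\nu_{10e})$. All points of $\mathrm{supp}(\nu_{\varepsilon e})$ are at distance less than $10$ from $x$, and all points of $\mathrm{supp}(\nu_{-\varepsilon e})$ are at distance more than $10$. Hence $P(B)\ge Q(B)$ for every ball around $x$.

Balls containing $D$ have equal masses, so the first two types lie in $E$. The third type lies in $E_Q$. Therefore $\mathrm{PC}_{>\beta}=1$ and $\mathrm{RC}_{>\beta}\ge s$.

**Distances $v\in[s,1]$.** Let $(P,Q_*)$ be the pair of rod distributions, and put $Q=(1-v)P+vQ_*$. Then $\mathrm{TV}(P,Q)=v$. Since $Q-P=v(Q_*-P)$, Observation 1 gives $\mathrm{RC}_{>\beta}=1$.

Let $B$ be centered in $\mathrm{supp}(Q_*)$ with $Q(B)>\beta$. If $P(B)<Q(B)$, then $Q_*(B)\ge Q(B)>\max\{\beta,P(B)\}$. This is impossible, because $(P,Q_*)$ is $\beta$-perfect. So $\mathrm{supp}(Q_*)\subseteq E_Q$, and $\mathrm{PC}_{>\beta}\ge v\ge s$.

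**The tail assumption.** Take the tripods $(P,Q)$ with $\eta\le1/13$, and a distribution $\nu$ with a continuous density supported in $B(0,1)$. Put $\lambda=\eta/8$ and $\beta'=1-\eta/4$, and let

$$P'=(1-\lambda)P+\lambda\nu,\qquad Q'=(1-\lambda)Q+\lambda\nu.$$

Then $\mathrm{TV}(P',Q')=1-\lambda$ lies strictly between $\beta'$ and $1$. It remains to show that this pair is $\beta'$-perfect.

If $B$ is centered in $\mathrm{supp}(P)$ and $P'(B)>\beta'$, then $P(B)>\beta'-\lambda>12\eta$. So $Q(B)\ge P(B)$ by the proof of Theorem 5, and hence $Q'(B)\ge P'(B)$. Centers in $\mathrm{supp}(Q)$ are symmetric.

Now let $B=B(x,r)$ with $|x|\le1$. If $B\subseteq B(0,2L)$, both of its masses are at most $1-(1-\lambda)\eta/2<\beta'$, because $\mu(2L,\infty)=\eta/2$. Otherwise $r-|x|>2L-2>L$, so $B\supseteq B(0,L)$. In the notation of the proof of Theorem 5, we then have $t_\pm(u)\ge L$ for all $|u|\le|x|$, and

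$$\varphi(u)=\eta L\left(\frac1{t_-(u)}-\frac1{t_+(u)}\right)=\frac{2\eta L}{c}\,u.$$

This is linear in $u$, and the three directions of a tripod sum to zero. Hence $P(B)=Q(B)$, and so $P'(B)=Q'(B)$. By Observation 1, every point of $\mathrm{supp}(\nu)$ is covered in both directions. □
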